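# Generic chattering at the boundary of singular sets in an elliptic boundary control problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Casas, Tröltzsch and Unger [5] derived second order sufficient conditions for semilinear elliptic boundary control which take the strongly active set into account. They also stressed that a useful theory has to cope with jumps of the control. Jumps are typical if the control enters linearly and is not penalized. For this case we refer to Casas [4], to Casas, Wachsmuth and Wachsmuth [6], and to Christof and Wachsmuth [8].

The bang–bang conditions of [6], [8] require that the switching function vanishes only on a null set. If it vanishes on a set of positive measure, called the singular set, the natural model is the theory of bang–singular extremals of ordinary differential equations, see Aronna et al. [2]. That theory starts from a control with finitely many arcs. Its elliptic counterpart would start from a piecewise smooth control, or at least from a control of bounded variation.

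In this paper we show that such an assumption is generically false wherever the singular set ends. We consider an additive Neumann control with box constraints on a smooth connected boundary. The cost is a strictly convex integral of the state over the domain and contains no control term. A *junction point* is a point at which the singular set meets its complement. There are two main results.

- **Semilinear equations, $n\ge3$** (Theorem 3). For a residual set of targets in the closure of the smooth functions in $C^{1,\alpha}$, every stationary control has infinite variation in every neighbourhood of every junction point. This persists under small perturbations.
- **Linear–quadratic problems, $n\ge2$** (Theorem 5). For a residual set of targets in $C^\infty$, the optimal control takes both bounds on open subsets of every neighbourhood of every junction point. For $n=2$ it switches infinitely often there.

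Neither result makes an assumption on the solution. Junction points occur for an open set of targets, at unique global minimizers with quadratic growth in the state (Theorem 4). For $n\ge3$ we thus obtain, for every domain and every nonlinearity in our class, polynomial targets whose optimal control is not of bounded variation.

For ordinary differential equations, the accumulation of switching points was discovered by Fuller [11]. Junction conditions which enforce it are due to Kelley, Kopp and Moyer [13] and to McDanell and Powers [15]. Kupka [14] and Zelikin and Borisov [19] proved that the phenomenon is stable. These results concern junctions at which the singular control stays away from the bounds. For the heat equation, Christof [7] constructed a particular target with a chattering optimal control. Our optimality system is related to the two–phase thin obstacle problems for the bi–Laplacian of Danielli and Gravina [9], whose analysis of the free boundary requires a Lipschitz boundary nonlinearity. Ours is the sign function.

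Two difficulties have to be overcome. The equation of the switching function is nonlocal, so that the singular control cannot be read off from the data. Moreover, junctions without chattering do exist for smooth targets, and we must show that they are exceptional.

## 2 Formulation of the optimal control problem

We consider the problem to minimize

$$F(u)=\int_\Omega\big(\varphi(w)-\zeta w\big)\,dx \tag{1}$$

subject to

$$-\triangle w+w=0\ \text{ in }\Omega,\qquad \frac{\partial w}{\partial n}=b(w)+u\ \text{ on }\Gamma, \tag{2}$$

and to $u\in\mathcal U^{ad}=\{u\in L_\infty(\Gamma)\mid |u|\le1\}$. For $\varphi(w)=w^2/2$ this is a tracking problem, and we call $\zeta$ the target. We assume:

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with connected boundary $\Gamma$ of class $C^\infty$. We put $d=n-1$.

**(A2)** $\varphi,b\in C^\infty(\mathbb R)$, $\varphi''>0$, and $b'\le0$.

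**(A3)** $\zeta$ belongs to the closure $X$ of $C^\infty(\overline\Omega)$ in $C^{1,\alpha}(\overline\Omega)$, where $0<\alpha<1$ is fixed.

It is standard that the states exist, are unique and uniformly bounded, and that an optimal control exists (cf. [18]). The adjoint state solves

$$-\triangle y+y=\varphi'(w)-\zeta\ \text{ in }\Omega,\qquad \frac{\partial y}{\partial n}=b'(w)y\ \text{ on }\Gamma. \tag{3}$$

Its trace $\sigma=y|_\Gamma$ is the *switching function*. If targets converge in $X$ and admissible controls converge weakly, then $w$ and $\sigma$ converge uniformly.

**Definition 1** *A control $u\in\mathcal U^{ad}$ is stationary if*

$$\sigma u=-|\sigma|\quad\text{a.e. on }\Gamma. \tag{4}$$

Every locally optimal control is stationary.

We now reduce the optimality system to $\Gamma$. Let $Nq$ be the solution of $-\triangle w+w=0$, $\partial w/\partial n=q$. Let $N_\Gamma q$ be its trace, and let $N^*$ be the adjoint of $N:L_2(\Gamma)\to L_2(\Omega)$. By the calculus of Boutet de Monvel [3], $N_\Gamma$ and $N^*N$ are classical pseudodifferential operators. Their principal symbols are $|\xi|^{-1}$ and $\int_0^\infty e^{-2t|\xi|}|\xi|^{-2}dt=\frac12|\xi|^{-3}$. Since $N$ is injective,

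$$A=(N^*N)^{-1}$$

is a classical self–adjoint operator with principal symbol $2|\xi|^3$, and $\langle Av,v\rangle$ is equivalent to $\|v\|^2_{H^{3/2}(\Gamma)}$.

We use two standard properties of operators of order three. Off the diagonal, the kernel of $A$ is $O(\mathrm{dist}^{-d-3})$ and its gradient is $O(\mathrm{dist}^{-d-4})$. Moreover,

$$\|A\psi\|_{L_\infty}\le Cr^{-3}\quad\text{if }\operatorname{supp}\psi\subset B_r\text{ and }|D^j\psi|\le r^{-j}\text{ for }j\le d+4. \tag{5}$$

Here $B_r=B_r(x_0)$ denotes a geodesic ball in $\Gamma$.

We fix $\gamma\in(\alpha,1)$ and $p<\infty$ with $1-n/p\ge\gamma$. Positive constants $c,C$ may depend on $\Omega,\varphi,b,\alpha,\gamma,p$ and on a bound $M$ for $\|\zeta\|_X$. They do not depend on the control or on the point $x_0$.

**Lemma 1** *Let $u$ be stationary. Put $a=\varphi''(w)|_\Gamma$, $\beta=b'(w)|_\Gamma$, and $g=AN^*\zeta$. Then*

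$$A\sigma+2\triangle_\Gamma(\beta\sigma)=au-g-f, \tag{6}$$

*where $a\ge c$ and $\|g\|_{C^\alpha}+\|f\|_{C^\gamma}+\|a\|_{W^1_p}+\|\beta\|_{W^1_p}+\|\sigma\|_{W^3_p}\le C$. Furthermore,*

$$\|\triangle_\Gamma(\beta\sigma)-\beta\triangle_\Gamma\sigma\|_{L_p(B_r)}\le C\sup_{B_{2r}}\big(r^{-1}|\sigma|+|\nabla\sigma|\big). \tag{7}$$

**Proof:** The Neumann datum of $w$ is bounded. Hence $w$ is bounded in $W^1_q(\Omega)$, and its trace in $W^1_q(\Gamma)$, for every $q<\infty$. The function $\sigma$ is bounded and satisfies

$$\sigma=N^*(\varphi'(w)-\zeta)+N_\Gamma(\beta\sigma).$$

Using this identity twice, we obtain a bound in $W^2_p(\Gamma)$.

The operator $L=\triangle_\Gamma N_\Gamma$ has order one. For a smooth function $\eta$, (4) gives

$$\eta\sigma\,\triangle_\Gamma w=\eta\sigma\,Lb(w)-L(\eta|\sigma|)+[\eta\sigma,L]u.$$

The commutator estimate of Calderón and Coifman–Meyer states that $\|[\psi,L]\|_{L_p\to L_p}\le C\|\psi\|_{W^1_\infty}$, see [17, Section 3.6]. Thus the right hand side is bounded in $L_p$ by $C\|\eta\sigma\|_{W^1_\infty}$. We insert this in

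$$\triangle_\Gamma(\beta\sigma)-\beta\triangle_\Gamma\sigma=2\nabla\beta\cdot\nabla\sigma+b''(w)\,\sigma\triangle_\Gamma w+b'''(w)|\nabla w|^2\sigma$$

and obtain (7). The choice $\eta=1$ bounds $\beta\sigma$ in $W^2_p$.

The chain rule yields $\varphi'(w)=N(au+ab(w))+\Phi$, where $\partial\Phi/\partial n=0$ and

$$-\triangle\Phi+\Phi=\varphi'(w)-\varphi''(w)w-\varphi'''(w)|\nabla w|^2.$$

So $\Phi$ is bounded in $W^2_p(\Omega)\subset C^{1,\gamma}(\overline\Omega)$. By Schauder estimates, $AN^*$ maps $C^{1,s}(\overline\Omega)$ into $C^s(\Gamma)$ for $0<s<1$. Finally, $AN_\Gamma=-2\triangle_\Gamma+L'$ with $L'$ of order one. This gives (6) with $f=-ab(w)-AN^*\Phi-L'(\beta\sigma)$. The bound in $W^3_p$ follows by ellipticity. □

In particular, $\sigma\in C^2(\Gamma)$. We write $Z=\{\sigma=0\}$.

**Definition 2** *Let $u$ be stationary. A point $x_0\in\Gamma$ is*

- *a junction point, if each of its neighbourhoods meets both $Z$ and $\Gamma\setminus Z$ in positive measure;*
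- *flat, if $\sigma$ and its first and second derivatives vanish at $x_0$;*
- *saturated, if it is flat and $r^{-d}\int_{B_r}(1+u)\,dS\to0$ or $r^{-d}\int_{B_r}(1-u)\,dS\to0$ as $r\to0$. We write $x_0\in S_-$ in the first case and $x_0\in S_+$ in the second.*

The derivatives of a Sobolev function vanish almost everywhere on its zero set. Therefore, junction points are flat. We also note that $Z$ has measure zero or full measure in any connected open set without junction points.

## 3 Motivation of a junction condition

In Fuller's problem, the switching function solves an equation of the form $\sigma''''=u-g$. Suppose that $\sigma=0$ to the left of $x_0$ and $\sigma>0$ to the right. Then $\sigma''''=-1-g$ on the right, which is impossible if $g(x_0)>-1$. Since $g$ is the singular control, a junction without oscillations must be saturated, and saturation can be checked on the data.

The model for (6) is $2|D|^3\sigma=u-g$ on $\mathbb R^d$, where $|D|=(-\triangle)^{1/2}$. Here $u\ne g$ on the singular set. Instead of differentiating, we test the equation with the Poisson kernel $P_t(x)=c_nt(t^2+|x|^2)^{-n/2}$. We put

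$$K_t=|D|^3P_t=-\partial_t^3P_t,\qquad K_0(x)=3nc_n|x|^{-d-3}.$$

If $0\in S_-$, a formal computation gives

$$\int P_t\,(1+u)\,dx+2\int\sigma\,(K_0-K_t)\,dx=\int P_t\,(g-g(0))\,dx.$$

By the next lemma, the left hand side is nonnegative if $\sigma\ge0$. This is a restriction on the data alone. In Section 4 we shall obtain it without any assumption on the sign of $\sigma$.

**Lemma 2** *Let $\omega_t(x)=|x|^{-d-3}\min\{1,t^2|x|^{-2}\}$. Then*

$$|K_t|\le K_0,\qquad c\,\omega_t\le K_0-K_t\le C\omega_t, \tag{8}$$

$$\big|K_t(x)-3nc_n(t+|x|)^{-d-3}\big|\le Ct\,(t+|x|)^{-d-4}. \tag{9}$$

**Proof:** Writing $(t^2+|x|^2)^{-n/2}$ as a Gamma integral, we find

$$K_t(x)=C\int_0^\infty\partial_t^4\big(e^{-st^2}\big)\,e^{-s|x|^2}s^{n/2-2}\,ds.$$

The function $\partial_t^4e^{-st^2}$ is the cosine transform of a positive function. Hence $K_t(x)=|x|^{-d-3}h(t/|x|)$, where $h$ is smooth and is the cosine transform of a positive integrable function. It follows that $|h(s)|<h(0)$ for $s>0$, that $h'(0)=0>h''(0)$, and that $h(\infty)=0$. This proves (8).

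Both terms on the left of (9) are homogeneous of degree $-d-3$ in $(t,x)$. They are Lipschitz on the unit half sphere and agree for $t=0$. This proves (9). □

## 4 The junction condition

Throughout this section $u$ is stationary. We fix $r_0\le1$ such that normal coordinates exist on every ball $B_{4r_0}(x_0)$, and we use these coordinates with $x_0=0$. We introduce the following notation.

- $v=\eta_0\sigma$, where $\eta_0\ge0$ is a cut–off function supported in $B_{3r_0}$ and equal to one on $B_{2r_0}$. Further, $v_r(x)=r^{-3}v(rx)$.
- $\mu=1+u$ and $\tilde g=g-g(x_0)$ on $B_{r_0}$. Both are extended by zero to $\mathbb R^d$.
- $A_0=2|D|^3$, $a_0=a(x_0)$, and $[h]_r=\big(r^{-d}\int_{B_r}|h|^pdx\big)^{1/p}$.

Let $\phi\ge0$ be smooth and radial, supported in $B_2$, positive on $\overline B_1$, and of integral one. With $\phi_r=r^{-d}\phi(\cdot/r)$ we define

$$m(r)=\int u\,\phi_r\,dx,\qquad T(r)=r\int_\Gamma\frac{|\sigma(x)|}{(r+\mathrm{dist}(x,x_0))^{d+4}}\,dS_x.$$

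For fixed $r$, both quantities are continuous in $x_0$, uniformly with respect to $u$.

Each third derivative of $v$ has the form $\mathcal R(A_0v)$, where $\mathcal R$ is a Calderón–Zygmund operator with a smooth homogeneous symbol. Such an operator is defined on $L_p+L_\infty$ modulo constants, and it annihilates constants. The usual splitting into a near and a far part (cf. [16, Chapter IV]) gives

$$\inf_{\tau\in\mathbb R}[\mathcal Rh-\tau]_r\le C\sum_{j\ge0}2^{-j}[h]_{2^jr}. \tag{10}$$

We start with three technical results.

**Lemma 3** *Suppose that $x_0$ is flat and $r_1=0$, or that $T(r_1)\le1$ for some $r_1\in(0,r_0]$. Then*

$$A_0v=a_0\mu-\tilde g-k+e\quad\text{on }\mathbb R^d, \tag{11}$$

*with a constant $|k|\le C$, and $[e]_r\le C\min\{r,1\}^\gamma$ for all positive $r\ge r_1$. For these $r$ there are polynomials $q_r$ of degree at most three with*

$$\|v_r-q_r\|_{W^3_p(B_4)}\le C\sum_{j\ge0}2^{-j}[A_0v+k]_{2^jr}\le C. \tag{12}$$

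*If $x_0$ is flat, $q_r$ can be taken homogeneous of degree three.*

**Proof:** The metric is Euclidean at the origin. Hence $A\sigma=A_0v+\sum_ix_ie_i+e_0$ on $B_{r_0}$, where the $e_i$ arise from $\sigma$ by operators of order three and $e_0$ by an operator of order two. By Lemma 1, $[x_ie_i]_r\le Cr^{1-d/p}$. The functions $e_0$, $a$, $f$, and $\beta\triangle_\Gamma\sigma$ are bounded in $C^\gamma$, and we freeze them at the origin.

Since $\sigma$ is bounded in $C^2$, either hypothesis implies $|\sigma(0)|\le Cr_1^2$ and $|\nabla\sigma(0)|\le Cr_1$. So (7) gives $[\triangle_\Gamma(\beta\sigma)-\beta\triangle_\Gamma\sigma]_r\le Cr^{1-d/p}$ for $r_1\le r\le r_0$. This proves (11) and the bound for $r\le r_0$. For $r>r_0$ we use $\|A_0v\|_{L_p}\le C$.

Estimate (12) follows from (10) and the Poincaré inequality. At a flat point, the coefficients of $q_r$ of degree at most two are bounded by $C\|v_r-q_r\|_{C^2}$, so they can be dropped. □

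**Lemma 4** *There is $\theta\in(0,1)$ with the following property. Let $5r\le r_0$ and $T(r)\le1$, and put $E(r)=T(r)^\theta+r^\alpha$. Then*

$$|m(r)-m(r/4)|\le CE(r), \tag{13}$$

$$\int_{B_r}\big((1+m(r))\,\sigma_++(1-m(r))\,\sigma_-\big)\,dS\le CE(r)\int_{B_{4r}}|\sigma|\,dS. \tag{14}$$

**Proof:** We have $\|v_r\|_{L_1(B_4)}\le CT(r)$. By (12), the polynomial $q_r$ is bounded, and hence $v_r$ is bounded in $W^3_p(B_4)$. Interpolation gives

$$\lambda:=\|v_r\|_{C^2(B_4)}\le CT(r)^\theta.$$

Take cut–off functions $\chi,\eta$ at scale $r$, where $\chi=1$ on $B_r$, $\operatorname{supp}\chi\subset B_{2r}$, $\eta=1$ on $B_{3r}$, and $\operatorname{supp}\eta\subset B_{4r}$. Put $s=\eta\sigma$ and $m=m(r)$. On $B_{2r}$, equation (6) reads

$$As+2\triangle_\Gamma(\beta s)=a(u-m)+H,\qquad H=am-g-f-A((1-\eta)\sigma). \tag{15}$$

By the gradient bound for the kernel of $A$, the oscillation of $H$ on $B_{2r}$ is at most $C(r^\alpha+T(r))$. We integrate (15) against $\phi_r\,dx$. The left hand side gives $O(T(r))$ by (5), and $a(u-m)$ gives $O(r^\gamma)$. Hence $|H|\le CE(r)$ on $B_{2r}$. Integrating against $\phi_{r/4}\,dx$, we now obtain (13).

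Let $Q=[\chi,[\chi,A]]$. Since $A$ is positive,

$$\langle As,\chi^2s\rangle=\langle A(\chi s),\chi s\rangle+\tfrac12\langle Qs,s\rangle\ge\tfrac12\langle Qs,s\rangle.$$

We claim that $|Qs|\le C\lambda$ on $B_{4r}$. By approximation we may assume that $s$ is smooth. For $x\in B_{4r}$ we have $Qs(x)=A[(\chi-\chi(x))^2s](x)$. Let $\pi$ be the first order Taylor polynomial of $s$ at $x$, multiplied by a cut–off function for $B_{4r}$ in $B_{5r}$. The contribution of $\pi$ is $O(\lambda)$ by (5). Since $|s-\pi|(x')\le C\lambda r|x'-x|^2$, the rest contributes at most

$$C\int_{B_{5r}}|x'-x|^{-d-3}\,\frac{|x'-x|^2}{r^2}\,\lambda r|x'-x|^2\,dx'\le C\lambda.$$

This proves the claim.

Finally, we test (15) with $\chi^2\sigma$. Using $|\triangle_\Gamma(\chi^2\sigma)|\le Cr\lambda$, we get

$$\int a\chi^2\sigma\,(m-u)\,dS\le CE(r)\int_{B_{4r}}|\sigma|\,dS.$$

By (4), $\sigma(m-u)=(1+m)\sigma_++(1-m)\sigma_-$. □

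**Lemma 5** *For every $\kappa>0$ there is $\varepsilon>0$ such that $r\le\varepsilon$, $T(r)\le\varepsilon$, and $|m(r)|\le1-\kappa$ together imply $\sigma(x_0)=0$.*

**Proof:** Put $\rho_j=4^{-j}r$ and $I_j=\rho_j^{-d-4}\int_{B_{\rho_j}}|\sigma|\,dS$. Then $I_0\le C\varepsilon/r$. A decomposition into annuli gives

$$T(\rho_j)\le C\rho_j\,(\varepsilon/r+I_0+\dots+I_{j-1}).$$

Let $j\ge1$ and suppose that $I_i\le I_0$ for $i<j$. Then $T(\rho_i)\le C(i+1)4^{-i}\varepsilon$ for $i\le j$, so that $\sum_{i\le j}E(\rho_i)\le C(\varepsilon^\theta+\varepsilon^\alpha)$. For small $\varepsilon$, independent of $j$, (13) gives $|m(\rho_j)|\le1-\kappa/2$. Then (14) gives $I_j\le C\kappa^{-1}E(\rho_j)I_{j-1}\le I_0$. Thus $(I_j)$ is bounded, and $\sigma(x_0)=0$. □

We can now establish the junction condition.

**Theorem 1** *Assume (A1)–(A3), let $u$ be stationary, and let $x_0\in S_-$. Then, for $0<t\le r_0$,*

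$$a_0\int_{B_{r_0}}P_t\,(1+u)\,dx\le\int_{B_{r_0}}P_t\,(g-g(x_0))\,dx+Ct^\gamma. \tag{16}$$

*In particular,*

$$t^{-d}\int_{B_t}(1+u)\,dS\le C_*t^\alpha. \tag{17}$$

*For $x_0\in S_+$ the same holds with $(u,g)$ replaced by $(-u,-g)$. The constants do not depend on $u$ or $x_0$. The sets $S_-$ and $S_+$ are closed and disjoint.*

**Proof:** Put $U(t)=\int P_t\mu\,dx$ and $G(t)=\int P_t\tilde g\,dx$. Then $|G(t)|\le Ct^\alpha$, $U(t)\to0$ as $t\to0$, and $U(t)/t$ is nonincreasing. Testing (11) with $P_t$ gives

$$2\int vK_t\,dx=a_0U(t)-G(t)-k+O(t^\gamma). \tag{18}$$

Let $\delta>0$ be a small constant, chosen independently of $u$ and $x_0$. Let $R$ be the largest number in $(0,\delta]$ such that $U\le\delta$ on $(0,R]$.

*Step 1: smallness of $T$.* Let $r\le R$, $\delta_1=\delta^{1/p}+\delta^\alpha$, and $\nu=\max\{\alpha,1/p\}<1$. For $\rho\ge r$ we have $[\mu]_\rho^p\le CU(\rho)\le C\delta\rho/r$. Hence (12) gives

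$$\|v_\rho-q_\rho\|_{L_\infty(B_4)}\le C\delta_1(\rho/r)^\nu$$

with homogeneous cubics $q_\rho$.

An odd cubic $q$ is at most $-c\|q\|$ on a fixed fraction of $B_1$. If $\|q_r\|$ exceeded a large multiple of $\delta_1$, we would have $\sigma<0$, and so $\mu=2$, on a fixed fraction of $B_r$. This contradicts $U(r)\le\delta$. Thus $\|q_r\|\le C\delta_1$. Comparing consecutive scales, we also have $\|q_{2\rho}-q_\rho\|\le C\delta_1(\rho/r)^\nu$. It follows that $|v(x)|\le C\delta_1r^3(1+|x|/r)^{3+\nu}$. Therefore $T(r)\le C\delta_1\le1$.

*Step 2: the negative part.* Since $1+m(r)\le CU(r)\le1$, Lemma 4 yields

$$\int_{B_r}v_-\,dx\le\varepsilon\int_{B_{4r}}|v|\,dx\qquad(r\le R),$$

where $\varepsilon\to0$ as $\delta\to0$. Let $\omega$ be a positive, radial, nonincreasing weight with $\omega(x/4)\le4^{d+5}\omega(x)$. Denote its value on $|x|=R$ by $\omega(R)$. The function $(\omega-\omega(R))_+$ is a superposition of indicator functions of balls $B_r$ with $r\le R$. Consequently,

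$$\int v_-\,\omega\,dx\le4^{d+5}\varepsilon\int|v|\,\omega\,dx+\int|v|\min\{\omega,\omega(R)\}\,dx. \tag{19}$$

*Step 3: the limit $t\to0$.* By (9), (18), and $T(t)\le1$, the integrals $\int v\,(t+|x|)^{-d-3}dx$ are bounded for $t\le R$. We use $|v|=v+2v_-$ and (19), and absorb the term with $\varepsilon$. Monotone convergence then gives

$$\int|v|\,|x|^{-d-3}dx<\infty. \tag{20}$$

By (8) we may pass to the limit in (18), which gives $2\int vK_0\,dx=-k$. Hence

$$a_0U(t)+2\int v\,(K_0-K_t)\,dx=G(t)+O(t^\gamma).$$

For $t\le R$ we apply (8) and (19) with $\omega=\omega_t$. All integrals are finite by (20). For small $\delta$ we obtain

$$\int v\,(K_0-K_t)\,dx\ge c\int|v|\,\omega_t\,dx-C\int v_-\,\omega_t\,dx\ge-Ct^2\int\frac{|v|\,dx}{(R+|x|)^{d+5}}\ge-C\frac{t^2}{R^2}\,T(R).$$

We now fix $\delta$. We have shown that, with some $C_1\ge1$,

$$a_0U(t)\le G(t)+Ct^\gamma+C_1a_0\,(t/R)^2\qquad(t\le R). \tag{21}$$

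*Step 4: a lower bound for $R$.* If $R<\delta$, then $U(R)=\delta$, and so $U(\tau R)\ge\tau\delta$ for $\tau\le1$. We insert $t=\tau R$ with $\tau=\delta/(2C_1)$ in (21) and find $\tau\delta/2\le CR^\alpha$. Thus $R\ge c$ in either case.

Now (21) is (16) for $t\le R$. For $t\ge R$, (16) holds after enlarging $C$. Estimate (17) follows, and its uniformity shows that $S_-$ is closed. For $S_+$ we change the signs of $u,\sigma,g,f$ in (4) and (6). □

**Lemma 6** *Let an open ball $V$ contain a junction point. If $\sigma$ does not change sign in $V$, or if $u\in BV(V)$, then $V$ contains a saturated junction point.*

**Proof:** Suppose first that $\sigma$ does not change sign, and let $x_0\in V$ be a junction point. The odd polynomials $q_r$ in (12) are bounded from one side on $B_1$ as $r\to0$, hence bounded. So $\sigma=O(|x|^3)$ and $T$ is bounded. Identity (18) holds at every flat point. Together with (9) and the sign of $\sigma$, it gives (20). Hence $T(r)\to0$ by dominated convergence.

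If $|m(r)|$ did not tend to one, Lemma 5 would apply at all points near $x_0$, and $x_0$ would not be a junction point. Since $m$ is continuous in $r$, it tends to $1$ or to $-1$. So $x_0$ is saturated.

Now let $u\in BV(V)$. We use two facts from geometric measure theory, see [1, Chapter 3].

- By Federer's criterion, a set whose essential boundary is $\mathcal H^{d-1}$–null in $V$ has measure zero or full measure in $V$.
- By the Federer–Vol'pert theorem, at $\mathcal H^{d-1}$–almost every point the blow–ups of $u$ converge in $L_{1,loc}$ to a function with constant values $u^\pm$ on two complementary half spaces. The two values may coincide.

So there is a point $x_0\in V$ with such a blow–up at which $Z$ has neither density zero nor density one. It is a junction point. Along some sequence $\rho_j\to0$, both $Z$ and its complement fill a fixed fraction of $B_{\rho_j}$.

Let the half spaces be $\{\pm x_1>0\}$. On functions of $x_1$, the operator $\partial_1^3A_0^{-1}$ is one half of the Hilbert transform. Hence it maps $\operatorname{sgn}x_1$ to $\pi^{-1}\log|x_1|$. By (10) and (11),

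$$\inf_\tau\Big[\partial_1^3v-\frac{a_0(u^+-u^-)}{2\pi}\log|x_1|-\tau\Big]_r\to0\qquad(r\to0).$$

We have $\partial_1^3v=0$ almost everywhere on $Z$. On the other hand, the measure of $\{x\in B_1:|\log|x_1|-\tau|<\varepsilon\}$ tends to zero with $\varepsilon$, uniformly in $\tau$. This forces $u^+=u^-$. Since $|u|=1$ off $Z$, the common value is $1$ or $-1$. □

**Theorem 2** *Assume (A1)–(A3). Let $x_0$ be a junction point of a stationary control $u$ which is not saturated, and let $V$ be an open neighbourhood of $x_0$.*

*(i) The function $\sigma$ takes both signs in $V$, and $u\notin BV(V)$.*

*(ii) Let $\zeta_j\to\zeta$ in $X$, let $u_j$ be stationary for $\zeta_j$, and let $u_j\rightharpoonup u$. Then, for large $j$, the control $u_j$ has a junction point in $V$ which is not saturated.*

**Proof:** The point $x_0$ is flat but not saturated. So (17) is violated at $x_0$ for some radius, and the same is true of its counterpart for $1-u$. Both violations persist for all centres in a ball $V'\subset V$ around $x_0$, and for $u_j$ with large $j$. Hence neither $u$ nor these $u_j$ have saturated points in $V'$. Lemma 6 gives (i).

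Almost every $x_1\in Z\cap V'$ is flat, is a Lebesgue point of $u$, and is an $L_p$–Lebesgue point of $D^3\sigma$ with value zero. At such a point $\sigma=o(|x-x_1|^3)$, and hence $T(r)\to0$. Moreover $|u(x_1)|<1$, because $x_1$ is not saturated. So the hypotheses of Lemma 5 hold at $x_1$ with strict inequalities, for some $\kappa$ and $r$.

They then hold for $u_j$ at all points near $x_1$, if $j$ is large. Thus $\sigma_j$ vanishes on an open subset of $V'$. It does not vanish on all of $V'$, since $\sigma_j\to\sigma$. Therefore $V'$ contains a junction point of $u_j$. □

## 5 Generic chattering

Theorem 2 contains a hypothesis on the unknown solution. We remove it by means of (16), whose right hand side depends on the target alone. A subset of a complete metric space is called residual if it contains a countable intersection of open dense sets.

**Theorem 3** *Assume (A1)–(A3) and $n\ge3$. There is a residual set $\mathcal G\subset X$ with the following property. Let $\zeta\in\mathcal G$, let $u$ be any stationary control, and let $V$ be any open set containing a junction point. Then $V$ contains a junction point which is not saturated.*

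*Consequently, $u=1$ and $u=-1$ each hold on a nonempty open subset of $V$, and $u\notin BV(V)$. These properties persist under perturbations in the sense of Theorem 2 (ii).*

**Proof:** For $j\in\mathbb N$, consider the targets with the following property: finitely many disjoint closed balls, of radius less than $1/j$ and of total measure less than $1/j$, cover the sets $S_-$ of all stationary controls. Let $\mathcal G_j^-$ be the interior of this set of targets. We show that it is dense.

Let $\zeta_0$ be smooth, and let $\alpha<\alpha'<\gamma$. For small $\ell>0$ choose a maximal $\ell$–separated set $\{x_i\}\subset\Gamma$. It has at most $C\ell^{-d}$ points. So we can fix $\vartheta<1/2$, independently of $\ell$, such that the disjoint balls $\overline B_{\vartheta\ell}(x_i)$ have total measure less than $1/j$. Let $\chi\ge0$ be smooth, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$. Put

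$$g_\ell(x)=-\ell^{\alpha'}\sum_i\chi\Big(\frac{\mathrm{dist}(x,x_i)}{\vartheta\ell}\Big).$$

Then $AN^*Ng_\ell=g_\ell$, and $\|Ng_\ell\|_X\le C\|g_\ell\|_{C^\alpha}\to0$ as $\ell\to0$.

Let $\|\zeta-\zeta_0-Ng_\ell\|_X<\ell$, and let $x_0$ lie outside the balls. Then $g_\ell(x_0)=0$, and some $x_i$ lies within distance $\ell$ of $x_0$. Since $g_\ell\le0$ and $AN^*\zeta_0$ is smooth, the right hand side of (16) for $t=\ell$ is at most

$$-c\,\vartheta^d\ell^{\alpha'}+C(\zeta_0)\,\ell^\gamma.$$

This is negative for small $\ell$. So $x_0\notin S_-$ for every stationary control, and $\zeta_0+Ng_\ell\in\mathcal G_j^-$. This proves density. We define $\mathcal G_j^+$ in the same way with $S_+$. It is dense by the same argument with $-g_\ell$. We put $\mathcal G=\bigcap_j(\mathcal G_j^-\cap\mathcal G_j^+)$.

Let $\zeta\in\mathcal G$, and suppose that all junction points in $V$ are saturated. Let $x_0$ be one of them, say $x_0\in S_-$. Since $S_+$ is closed, all junction points in some small ball $B_{2r}(x_0)\subset V$ belong to $S_-$.

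Take $j$ large and remove the covering balls. Any two remaining points of $B_r(x_0)$ can be joined within the remaining part of $B_{2r}(x_0)$. Indeed, $d\ge2$, so a path can be led around each removed ball along a slightly larger sphere. These points therefore lie in one connected open set without junction points. Hence one of the sets $B_r\cap Z$ and $B_r\setminus Z$ has measure less than $1/j$. As $j$ is arbitrary, $x_0$ is not a junction point. This is a contradiction.

The remaining assertions follow from Theorem 2 and (4). □

Next we show that junction points occur at unique global minimizers for an open set of targets. As in [5], the first order term compensates for negative curvature where the control is strongly active. A test function built from the adjoint state is used in a similar way by Fuica and Jork [10].

**Theorem 4** *Assume (A1)–(A3). Let $u_*\in C^\infty(\Gamma)$ satisfy $\min|u_*|<\max|u_*|=1$. Let $w_*$ be its state and $\zeta_*=\varphi'(w_*)$. For all $\zeta$ in an open neighbourhood $\mathcal W$ of $\zeta_*$ in $X$, the optimal control $u_0$ is unique, and*

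$$F(u)\ge F(u_0)+\tfrac12\int_\Gamma|\sigma_0||u-u_0|\,dS+c\,\|w-w_0\|^2_{L_2(\Omega)}\qquad\forall u\in\mathcal U^{ad}. \tag{22}$$

*Either $u_0$ is also optimal without the control constraints, or it has a junction point. The set $\mathcal W'\subset\mathcal W$ of targets with a junction point is open, and $\zeta_*$ belongs to its closure.*

**Proof:** By strict convexity of $\varphi$, $u_*$ is the only optimal control for $\zeta_*$, and its switching function is zero. So, as $\zeta\to\zeta_*$, all optimal controls $u_0$ converge weakly to $u_*$. By Lemma 1, $\varepsilon=\|\sigma_0\|_{C^1}$ tends to zero.

Put $h=w-w_0$, $\|h\|=\|h\|_{L_2(\Omega)}$, and $J=\int_\Gamma|\sigma_0||u-u_0|\,dS$. The adjoint equation gives

$$
\begin{aligned}
F(u)-F(u_0)={}&\int_\Omega\big(\varphi(w)-\varphi(w_0)-\varphi'(w_0)h\big)\,dx\\
&+\int_\Gamma\sigma_0\big(u-u_0+b(w)-b(w_0)-b'(w_0)h\big)\,dS.
\end{aligned}\tag{23}
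$$

By (4), this is at least $c\|h\|^2+J-C\int_\Gamma|\sigma_0|h^2dS$.

Let $\rho$ be an extension of $|\sigma_0|$ to $\Omega$ with $\|\rho\|_{W^1_\infty}\le C\varepsilon$. We test the equation for $h$ with $\rho^2h$. Since $b$ is nonincreasing and $h$ is bounded,

$$\|\rho h\|^2_{H^1(\Omega)}\le\int_\Omega|\nabla\rho|^2h^2dx+\int_\Gamma\sigma_0^2\,h\,(u-u_0)\,dS\le C\varepsilon\,(\|h\|^2+J).$$

Moreover, $h=Nq$ for some $q$, and $\|h\|^2=\langle A^{-1}q,q\rangle$. Hence $\|h\|_{H^{-1/2}(\Gamma)}\le C\|q\|_{H^{-3/2}(\Gamma)}\le C\|h\|$. It follows that

$$\int_\Gamma|\sigma_0|h^2dS\le C\|\rho h\|_{H^1(\Omega)}\|h\|\le C\sqrt\varepsilon\,(\|h\|^2+J).$$

This proves (22) and uniqueness for $\zeta$ near $\zeta_*$.

By Lemma 5, $\sigma_0$ vanishes near a point where $|u_*|<1$, if $\mathcal W$ is small. Since $\Gamma$ is connected, a junction point exists if and only if $\sigma_0\not\equiv0$. This condition is open, because the unique optimal control depends weakly continuously on $\zeta$. If $\sigma_0\equiv0$, then (23) is nonnegative for every $u\in L_\infty(\Gamma)$.

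Finally, let $w_\tau$ be the state of $(1+\tau)u_*$, $\tau>0$. For the target $\varphi'(w_\tau)$, the only unconstrained minimizer is $(1+\tau)u_*$, which is not admissible. These targets tend to $\zeta_*$ as $\tau\to0$, so they belong to $\mathcal W'$ for small $\tau$. □

Combining Theorems 2, 3, and 4, we arrive at

**Corollary 1** *Let $n\ge3$ in Theorem 4. For an open and dense subset of $\mathcal W'$, the unique optimal control is not of bounded variation. This subset contains polynomials, since they are dense in $X$.*

## 6 Smooth targets

The perturbations $g_\ell$ of the last section are not small in $C^\infty$. One might therefore suspect that saturated junctions are stable under smooth perturbations. We show by a different method that junctions without a sign change are not stable in $C^\infty$ either. This method also covers $n=2$. It needs the additional assumption

**(A4)** $\varphi(w)=w^2/2$ and $b(w)=-b_0w$ with a constant $b_0\ge0$.

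In this section, $N$ denotes the solution operator for the boundary condition $\partial w/\partial n+b_0w=q$. The operator $A=(N^*N)^{-1}$ is again classical and positive, with principal symbol $2|\xi|^3$. We write $\|\cdot\|_s$ for the norm of $H^s(\Gamma)$. With $\mu=1+u$ and $h=1+AN^*\zeta$, the optimality system is

$$A\sigma=\mu-h,\qquad 0\le\mu\le2,\qquad \sigma(\mu-1)=-|\sigma|. \tag{24}$$

The map $\zeta\mapsto h$ from $C^\infty(\overline\Omega)$ onto $C^\infty(\Gamma)$ is open, because $N$ is a continuous right inverse of $AN^*$. Any two solutions of (24) satisfy $(\sigma_1-\sigma_2)(\mu_1-\mu_2)\le0$. So the solution is unique, and

$$\|\sigma_1-\sigma_2\|_{3/2}\le C\|h_1-h_2\|_{-3/2}. \tag{25}$$

The idea is the following. Where $\sigma\ge0$, we have $\sigma\mu=0$, and this produces identities of Pohozaev type of every odd order. If they hold for an open set of data, they can be differentiated with respect to the data. This makes the solution smoother than it can be.

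Let $V$ be a small ball in $\Gamma$. Constants may now also depend on cut–off functions and on the order of differentiation.

**Lemma 7** *Let $Y$ be a smooth vector field with compact support in $V$, and let $l\ge1$. There is a real differential operator $P$, supported in $\operatorname{supp}Y$, such that $P-Y\triangle_\Gamma^l$ has order at most $2l$ and $B=AP+P^*A$ has order at most $2l+2$.*

**Proof:** Let $P_0$ be the skew–symmetric part of $Y\triangle_\Gamma^l$. The commutator $[A,P_0]$ has order $2l+3$. Its principal symbol is the Poisson bracket

$$(-1)^l\{2|\xi|^3,|\xi|^{2l}\langle Y,\xi\rangle\}=2|\xi|^3q,\qquad q=\tfrac32(-1)^l|\xi|^{2l-2}\{|\xi|^2,\langle Y,\xi\rangle\}.$$

Since $l\ge1$, $q$ is a real homogeneous polynomial in $\xi$ of degree $2l$. Let $P_1$ be a real symmetric differential operator with principal symbol $-q/2$, supported in $\operatorname{supp}Y$. For $P=P_0+P_1$ we get $B=[A,P_0]+AP_1+P_1A$. The terms of order $2l+3$ cancel. □

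**Lemma 8** *Suppose that $\sigma\ge0$ in $V$ for all $h$ in an open set $\mathcal O\subset C^\infty(\Gamma)$. Then $\sigma$ and $\mu$ belong to $C^\infty(V)$ for all $h\in\mathcal O$.*

**Proof:** We show by induction on $l\ge1$ that

$$\|\chi\sigma\|_{2l+1/2}\le C_{\chi,l}\,(1+\|h\|_{2l+1})\qquad\forall h\in\mathcal O,\ \chi\in C_0^\infty(V). \tag{26}$$

For $l=1$ this follows from $\|\sigma\|_3\le C(1+\|h\|_0)$.

Assume (26). Then $\sigma\in H^{l+2}_{loc}(V)$. For $l=1$ this is the bound just used, and for $l\ge2$ we have $2l+1/2\ge l+2$. Hence $\mu\in H^{l-1}_{loc}(V)$.

Let $P$ and $B$ be given by Lemma 7. After $l-1$ integrations by parts, $\langle P\sigma,\mu\rangle$ is a sum of integrals of products. Each product contains a derivative of $\sigma$ of order at most $l+2$ and a derivative of $\mu$ of order at most $l-1$. Since $\sigma\mu=0$ in $V$, each product vanishes almost everywhere. Thus $\langle P\sigma,\mu\rangle=0$, that is,

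$$\tfrac12\langle B\sigma,\sigma\rangle+\langle P\sigma,h\rangle=0\qquad\forall h\in\mathcal O. \tag{27}$$

Here we used $\langle P\sigma,A\sigma\rangle=\frac12\langle B\sigma,\sigma\rangle$, which extends by density from smooth functions to $L_2(\Gamma)\cap H^{l+2}_{loc}(V)$.

Let $\psi\in C^\infty(\Gamma)$. For small $t>0$ we have $h_t=h+t\psi\in\mathcal O$. Let $\sigma_t$ be the associated solution. Subtracting the two identities (27), we get

$$-t\langle P\sigma,\psi\rangle=\tfrac12\langle B(\sigma_t+\sigma),\sigma_t-\sigma\rangle+\langle P^*h_t,\sigma_t-\sigma\rangle.$$

The operator $B$ has order $2l+2$ and is smoothing away from $\operatorname{supp}Y$. So (26) bounds $B(\sigma_t+\sigma)$ in $H^{-3/2}$. By (25), $\|\sigma_t-\sigma\|_{3/2}\le Ct\|\psi\|_{-3/2}$. Dividing by $t$ and letting $t\to0$, we obtain

$$|\langle P\sigma,\psi\rangle|\le C(1+\|h\|_{2l+1})\,\|\psi\|_{-3/2}.$$

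As $\psi$ is arbitrary, $\|P\sigma\|_{3/2}\le C(1+\|h\|_{2l+1})$.

Together with (26), this bounds $Y\triangle_\Gamma^l\sigma$ in $H^{1/2}$ for every $Y$. Elliptic regularity then bounds $\sigma$ in $H^{2l+3/2}_{loc}(V)$. Repeating the last step, we bound $Y\triangle_\Gamma^l\sigma$ in $H^{3/2}$ and $\sigma$ in $H^{2l+5/2}_{loc}(V)$. This gives (26) for $l+1$. □

**Lemma 9** *For every ball $V'\subset\Gamma$ there are nonnegative functions $\hat\sigma\in C^4(\Gamma)$ and $\hat\mu\in C^1(\Gamma)$, supported in $V'$, such that $\hat\sigma\hat\mu=0$, $\hat\mu-A\hat\sigma\in C^\infty(\Gamma)$, and $\hat\sigma\notin C^\infty(\Gamma)$.*

**Proof:** Let $\Sigma\subset V'$ be a small geodesic sphere, and let $t$ be the signed distance to $\Sigma$. For $\lambda\in\mathbb N+\frac12$, let $E^\pm_\lambda$ consist of the finite sums of functions $c\,t_\pm^\lambda\log^j|t|$ with $c\in C^\infty(\Sigma)$ and $j\ge0$, cut off away from $\Sigma$.

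By Fourier transformation in $t$, the space $E_\lambda^+\oplus E_\lambda^-$ corresponds, modulo smooth functions, to the conormal distributions whose symbols are finite sums of terms $c_\pm|\tau|^{-\lambda-1}\log^j|\tau|$ for $\pm\tau>1$. The symbol expansion for a pseudodifferential operator acting on a conormal distribution [12, Theorem 18.2.12] therefore has the following consequence. For $v\in E_\lambda^+$ and $\lambda>3$, the function $Av$ has an expansion with terms in $E^+_{\lambda-3+i}\oplus E^-_{\lambda-3+i}$, $i\ge0$, whose remainders become arbitrarily smooth. The leading term is that of $2|D_t|^3v$.

Modulo smooth functions we have, for noninteger $\lambda$,

$$|D_t|^3t_+^\lambda=\lambda(\lambda-1)(\lambda-2)\,\frac{t_-^{\lambda-3}-\cos(\pi\lambda)\,t_+^{\lambda-3}}{\sin(\pi\lambda)}. \tag{28}$$

Indeed, $|D_t|^3$ is minus the Hilbert transform of $\partial_t^3$, and the Hilbert transform of $t_+^{\lambda-3}$ is read off from the boundary values of $(-z)^{\lambda-3}$ in the upper half plane.

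The coefficient of $t_+^{\lambda-3}$ in (28) has a simple zero at each half–integer. Differentiating $j\ge1$ times in $\lambda$, we see that $t_+^\lambda\log^jt$ produces on $\{t>0\}$ a nonzero multiple of $t^{\lambda-3}\log^{j-1}t$, plus terms with lower powers of the logarithm. So the leading term defines a surjection $E_\lambda^+\to E_{\lambda-3}^+$.

We start with $v_0=t_+^{9/2}$. The leading term of $Av_0$ is $\mu_0=\frac{315}4t_-^{3/2}$. For $i\ge1$ we choose $v_i\in E^+_{9/2+i}$ so as to cancel the component of $A(v_0+\dots+v_{i-1})$ in $E^+_{3/2+i}$. There remains a term $\mu_i\in E^-_{3/2+i}$. Borel summation yields $\hat\sigma\sim\sum v_i$, supported in $\{t\ge0\}$, and $\hat\mu\sim\sum\mu_i$, supported in $\{t\le0\}$, such that $\hat\mu-A\hat\sigma$ is smooth.

Both functions are nonnegative near $\Sigma$, since their leading terms dominate. A further cut–off in $t$ makes them nonnegative everywhere and changes them only by smooth functions. □

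**Theorem 5** *Assume (A1), (A4), and $n\ge2$. For a residual set of targets in $C^\infty(\overline\Omega)$, the switching function takes both signs in every neighbourhood of every junction point of the optimal control. If $n=2$, the optimal control alternates infinitely often between $1$ and $-1$ in every such neighbourhood, and hence has infinite variation there.*

**Proof:** Let $V$ run through a countable base of small balls. By (25), the sets $\{\zeta\mid\sigma\ge0\text{ in }V\}$ and $\{\zeta\mid\sigma\le0\text{ in }V\}$ are closed. Their boundaries are nowhere dense. Let $\zeta$ lie on none of these boundaries.

Suppose that $\sigma$ has one sign in some $V$ containing a junction point $x_0$. By symmetry we may assume $\sigma\ge0$. Then $\sigma\ge0$ in $V$ for all data in an open neighbourhood $\mathcal O$ of $h$. By Lemma 8, $\sigma$ and $\mu$ are smooth in $V$.

All derivatives of $\sigma$ vanish almost everywhere on $Z\cap V$, and $\mu=0$ on the open set $V\setminus Z$. Since $x_0$ is a junction point, both functions vanish there to infinite order. Let $\chi_r$ be a cut–off function with values in $[0,1]$ for $B_r(x_0)$ in $B_{2r}(x_0)$. Then $\chi_r\sigma$ and $\chi_r\mu$ tend to zero in $C^\infty(\Gamma)$. We fix $r$ so small that $B_{2r}(x_0)\subset V$ and

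$$h'=h-\chi_r\mu+A(\chi_r\sigma)\in\mathcal O.$$

Take $\hat\sigma,\hat\mu$ from Lemma 9 with $V'=B_r(x_0)$. For small $s>0$, the pair

$$(1-\chi_r)\sigma+s\hat\sigma,\qquad(1-\chi_r)\mu+s\hat\mu$$

solves (24) with the datum $h'+s(\hat\mu-A\hat\sigma)\in\mathcal O$. It is not smooth in $V$. This contradicts Lemma 8 and proves the first assertion.

Let $n=2$, and suppose that $\sigma$ changes sign only finitely often near a junction point $x_0$. Then $\sigma$ has one sign on each of two open arcs adjacent to $x_0$. By the first assertion, these arcs contain no junction points. So $Z$ has measure zero or full measure in each of them. As $x_0$ is a junction point, $\sigma$ vanishes on one of the arcs. But then $\sigma$ has one sign near $x_0$, which we have excluded. □

## 7 Remarks

An exceptional set of targets cannot be avoided in Theorems 3 and 5. For small $s>0$, the pair $(s\hat\sigma,s\hat\mu)$ of Lemma 9 solves (24) for a smooth target. The optimal control is then of class $C^1$, although every point of $\Sigma$ is a junction point.

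The coercivity condition of [5] cannot hold at a control with a junction point. In our problem the second derivative of the Lagrange function is compact with respect to the control, while the complement of the strongly active set has positive measure. Growth in the state, as in (22), remains possible. Corollary 1 shows that it does not imply bounded variation of the control.

The total variation is weakly lower semicontinuous. In the situation of Theorem 3, every sequence of controls converging weakly to $u$ therefore has variation tending to infinity near each junction point. This applies in particular to convergent Tikhonov regularizations and finite element approximations.

Some cases remain open. For nonlinear problems we have proved genericity only for $n\ge3$ and in the topology of $X$. For $n=2$, Theorems 1, 2, and 4 still hold, but the connectedness argument of Theorem 3 fails. In the topology of $C^\infty$ we have treated only linear–quadratic problems, and for $n\ge3$ Theorem 5 does not assert infinite variation. No claim is made about the variation of controls without junction points.
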